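# Complex Empirical Likelihood and Inference without Identification for Measurement Error Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct confidence regions for $r$ of the $d$ coefficients of a linear or partially linear measurement error model that stay valid when the coefficients are weakly identified or unidentified. The method is empirical likelihood with complex weights, whose imaginary parts are pulled toward simulated normal multipliers by a penalty of size $\tau$. Its critical value is a quantile of $\chi_r^2+\tau\tilde\chi_r^2$, which does not depend on $d$ and tends to Wilks' value as $\tau\to0$. We prove uniform asymptotic coverage at sufficiently high confidence levels, for fixed $r$ and $d=o(n^{1/10})$, under moment, smoothness and nondegeneracy conditions on the observed variables. Errors may be nonnormal and heteroscedastic. If the smallest eigenvalue of the true covariates' covariance is of larger order than $(d/n)^{1/2}$ and $\tau\to0$ slowly, the region has asymptotically the size of the sandwich ellipsoid. This order cannot be lowered, and ordinary profile empirical likelihood can have coverage tending to zero above it. The coverage result rests on a finite-sample inequality for any complex analytic hypothesis about a normal mean with known covariance. The inequality also gives subvector tests for instrumental variable regression that need no Kronecker covariance structure.

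**Key Words and Phrases:** Analytic set; Empirical likelihood; Nuisance parameter; Partially linear model; Weak identification; Wilks' theorem

**Short title:** Inference without Identification

## 1 Introduction

When many covariates are measured with error, some combinations of them may consist almost entirely of noise. Inference on one coefficient is then difficult, even if the other covariates are irrelevant. A simple example shows the difficulty. Consider

$$
\begin{cases} Y=X^{\rm T}\beta+\varepsilon,\\ W=X+U,\end{cases}
\qquad X\sim N(0,\lambda n^{-1/2}I_d),\quad U\sim N(0,I_d),\quad \varepsilon\sim N(0,1), \tag{1}
$$

where $X$, $U$ and $\varepsilon$ are independent, $\beta=(1,0,\ldots,0)^{\rm T}$, and $n$ copies of $(W,Y)$ are observed. Let $d$ grow slowly with $n$, and let $\sqrt d\ll\lambda\ll d$. We show below that the corrected least squares estimate of the first coefficient misses the truth by at least a constant times $d/\lambda$ standard errors. The profile empirical likelihood interval has coverage tending to zero. Raising its critical value restores coverage only by making it longer by an unbounded factor. Our aim is an interval that is valid whatever the reliability of the covariates, and that has the usual length in examples such as (1).

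Liang, Härdle and Carroll (1999) developed corrected least squares for the partially linear measurement error model. Liang and Li (manuscript) studied variable selection in that model, proved a Wilks theorem for the full coefficient vector, and reported empirical likelihood intervals for single coefficients. Their theory assumes a fixed, positive definite covariance for the true covariates. The usual justification of profiling (Qin and Lawless, 1994) requires the same. Without such an assumption, a valid region must sometimes be unbounded (Gleser and Hwang, 1987; Dufour, 1997).

Tests of the full vector can be made robust to identification (Anderson and Rubin, 1949; Guggenberger and Smith, 2005). The hard problem is to remove weakly identified nuisance coefficients. Projection keeps all $d$ degrees of freedom (Dufour and Taamouti, 2005). Guggenberger, Kleibergen, Mavroeidis and Chen (2012) showed that the reduced degrees of freedom are valid when the moment covariance is a Kronecker product. That conclusion fails for general covariances (Lee, 2014), and the heteroscedastic procedure of Guggenberger, Kleibergen and Mavroeidis (2024) switches to another test when the Kronecker approximation is poor.

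For general covariances there are two-step procedures (Chaudhuri and Zivot, 2011; D. Andrews, 2017; I. Andrews, 2018) and critical values based on curvature (Andrews and Mikusheva, 2016). These can be efficient, or nearly so, under strong identification with $d$ fixed. In our model, however, any region based on statistics that vanish at an exact root of the sample equations contains the corrected least squares estimate. Such a region must be long in example (1).

We instead profile over complex values of the nuisance coefficients. The resulting critical value depends on neither their number, nor their identification, nor the covariance structure. Three earlier ideas are used.

- Imaginary normal noise removes measurement error bias from analytic functions (Stefanski, 1989; Novick and Stefanski, 2002).
- Klartag (2018), using the stochastic localization of Eldan (2013), proved a sharp lower bound for the Gaussian measure of tubes around zero sets of holomorphic maps. This is the closest mathematical precedent. Our Lemma 1 is a dual form of his decomposition, with a different proof, and the case $\tau=1$ of Theorem 3 is essentially his theorem. That case gives $2r$ degrees of freedom. We extend it to the unequally weighted norms needed to approach $r$.
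- Weighted sums of chi-squared variables are compared by the method of Bock, Diaconis, Huffer and Perlman (1987); see also Székely and Bakirov (2003).

To my knowledge, the use of such tube inequalities to eliminate nuisance parameters is new.

Section 2 defines the procedure and gives its sampling properties. Section 3 treats general analytic hypotheses, and Section 4 discusses limitations. The Appendix contains the regularity conditions and all proofs.

## 2 Complex empirical likelihood

Write $\beta=(\beta_1^{\rm T},\beta_2^{\rm T})^{\rm T}$, where $\beta_1\in\mathbb R^r$ is of interest and $1\le r\le d$. Let $\iota=\sqrt{-1}$. The superscript ${\rm T}$ denotes transposition without conjugation, and $*$ the conjugate transpose.

### 2.1 Linear measurement error models

Suppose that $Y=\nu+X^{\rm T}\beta+\varepsilon$ and $W=X+U$, with an unknown intercept $\nu$. For subject $i$ we observe $O_i=(W_i^{\rm T},Y_i)^{\rm T}$ and a symmetric matrix $D_i$ with $ED_i=EUU^{\rm T}$. If the error covariance is known, $D_i$ equals it. If $W_i$ is a mean of replicates with independent errors, $D_i$ is their sample covariance divided by their number.

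Let $\widehat O_i=(\widehat W_i^{\rm T},\widehat Y_i)^{\rm T}$ be $O_i$ minus the sample mean, and form the $d\times(d+1)$ matrices

$$\widehat S_i=\widehat W_i\widehat O_i^{\rm T}-(D_i,0).$$

The corrected least squares estimate $\widehat\beta$ solves $\sum_i\widehat S_i(\beta^{\rm T},-1)^{\rm T}=0$.

We call $b\in\mathbb R^r$ *compatible* with a complex $d\times(d+1)$ matrix $M$ if

$$M(tb^{\rm T},a^{\rm T},-t)^{\rm T}=0\quad\text{for some nonzero }(a,t)\in\mathbb C^{d-r}\times\mathbb C. \tag{2}$$

The case $t=1$ is the estimating equation with $\beta_1=b$ and $\beta_2=a$. The case $t=0$ admits nuisance coefficients at infinity. The profile empirical likelihood statistic is

$$\ell_R(b)=\inf\Big\{-2\sum_i\log(np_i):\ b\text{ is compatible with }\sum_ip_i\widehat S_i\Big\},$$

where $p_i>0$ and $\sum_ip_i=1$.

Draw $n$ standard normal variables independently of each other and of the data. Subtract their mean and call the results $g_1,\ldots,g_n$. For $0<\tau\le1$, define the *complex empirical likelihood* statistic

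$$\ell_C(b)=\inf\Big\{-2\sum_i\log(np_i)+\tau\sum_i(nq_i-g_i)^2:\ b\text{ is compatible with }\sum_i(p_i+\iota q_i)\widehat S_i\Big\}. \tag{3}$$

Here the $p_i$ are as before, and the $q_i$ are real with $\sum_iq_i=0$.

Let $c_\alpha(\tau)$ be the upper $\alpha$ quantile of $\chi_r^2+\tau\tilde\chi_r^2$, where the two chi-squared variables are independent. The proposed region is

$$\mathcal C_n=\{b\in\mathbb R^r:\ell_C(b)\le c_\alpha(\tau)\}.$$

Checking whether $0\in\mathcal C_n$ tests whether the first $r$ covariates can be deleted.

### 2.2 Partially linear measurement error models

Now let

$$\begin{cases}Y=\nu(Z)+X^{\rm T}\beta+\varepsilon,\\ W=X+U,\end{cases} \tag{4}$$

where $Z\in[0,1]$ is observed exactly and $\nu$ is unknown. Divide $[0,1]$ into $\lceil n^{1/3}\rceil$ equal intervals. Let $\widehat O_i$ be $O_i$ minus the mean of the observations whose $Z$ lies in the same interval as $Z_i$. All other definitions are unchanged. The linear model is the case of constant $Z$.

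### 2.3 Sampling properties

Put $\widetilde O_i=(\widetilde W_i^{\rm T},\widetilde Y_i)^{\rm T}=O_i-E(O_i\mid Z_i)$, and define

$$S_i=\widetilde W_i\widetilde O_i^{\rm T}-(D_i,0),\qquad \Sigma=E\operatorname{cov}(X\mid Z),\qquad \lambda=\sqrt n\,\lambda_{\min}(\Sigma),\qquad v=(\beta^{\rm T},-1)^{\rm T}.$$

The number $\lambda$ measures the strength of identification. When $\lambda>0$, let

$$\widetilde\beta=\beta-\Sigma^{-1}n^{-1}\sum_iS_iv,\qquad \Gamma=\operatorname{cov}(\widetilde\beta_1).$$

Thus $\widetilde\beta$ is the unbiased, infeasible linearization of $\widehat\beta$, and $\Gamma$ is the usual sandwich covariance.

The model, $d$ and $\tau$ may depend on $n$. A statement for all sequences of models is therefore a uniform statement. Conditions (a)–(e) of the Appendix require mean-zero errors, Lipschitz regressions on $Z$, bounded moments, a well-conditioned covariance for $S_i$, fixed $r$, and $d=o(n^{1/10})$.

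**Theorem 1** *Assume model (4) and conditions (a)–(e), and let $\tau\to\tau_0\in[0,1]$.*

*(A) (**Coverage without identification**) If $c_\alpha(\tau_0)>(1+\tau_0)(r+2)$, then*

$$\liminf_{n\to\infty}P(\beta_1\in\mathcal C_n)\ge1-\alpha .$$

*Here $\Sigma$ may be singular and $\beta$ may be unbounded.*

*(B) (**Oracle property**) If $\lambda^2\tau/d\to\infty$ and $\lambda\tau\to\infty$, then $\Gamma^{-1/2}(\widetilde\beta_1-\beta_1)\xrightarrow{D}N(0,I_r)$. Moreover, for every $x>0$,*

$$\sup_{b\in\mathbb R^r}\Big|\ell_C(b)\wedge x-\big\{(b-\widetilde\beta_1)^{\rm T}\Gamma^{-1}(b-\widetilde\beta_1)+\tau\tilde\chi_r^2\big\}\wedge x\Big|\xrightarrow{P}0,$$

*where $\tilde\chi_r^2$ is independent of the data. If also $\lambda/d\to\infty$, then $\widetilde\beta_1$ may be replaced by $\widehat\beta_1$.*

The restriction on the level in (A) holds, for instance, when $r=1$, $\alpha\le0.05$ and $\tau_0\le1/4$.

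For fixed $\tau$, the condition in (B) is just $\lambda/\sqrt d\to\infty$. If $\tau\to0$ slowly enough, $\mathcal C_n$ is asymptotically the sandwich ellipsoid with the $\chi_r^2$ critical value. For a fixed identified model, it therefore agrees to first order with the classical region.

The next result shows that the real statistic lacks these properties, and that the order $\sqrt d$ cannot be improved.

**Theorem 2** *Consider model (1) with $r=1$, $D_i=I_d$, $d\to\infty$ and $d=o(n^{1/10})$.*

*(A) (**Failure of real profiling**) Let $\beta=(1,0,\ldots,0)^{\rm T}$ and $30\sqrt d\le\lambda=o(d)$. For a universal constant $c>0$, with probability tending to one,*

$$\ell_R(1)\ge c(d/\lambda)^2\qquad\text{and}\qquad\widehat\beta_1-1\ge c(d/\lambda)\Gamma^{1/2}.$$

*(B) (**Necessity of the order $\sqrt d$**) Let $\beta=0$ and $\lambda=o(\sqrt d)$. Suppose a confidence region has asymptotic coverage at least $1-\alpha$ along every sequence of models satisfying (a)–(e). Then, for any sequence of numbers $b_n$, it contains $b_n$ with probability at least $1-\alpha-o(1)$.*

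Taking $\lambda=30\sqrt d$ shows that a uniformly valid nonrandom critical value for $\ell_R$ must grow at least linearly in $d$.

Now take $\sqrt d\ll\lambda\ll d$ and $\tau$ fixed. Every region containing both the truth and $\widehat\beta_1$ has diameter of larger order than $\Gamma^{1/2}$. By Theorem 1, $\mathcal C_n$ has diameter $O_p(\Gamma^{1/2})$.

### 2.4 Practical issues

*Choice of $\tau$.* A small $\tau$ lowers the critical value but asks for stronger identification in Theorem 1(B). For $r=1$, $\alpha=0.05$ and $\tau=0.1$, the critical value is about $3.95$, against Wilks' $3.84$.

*Removing the randomization.* For $0<\delta<1$, the set $\{b:P(b\in\mathcal C_n\mid\text{data})\ge\delta\}$ depends on the data alone. Under the conditions of Theorem 1(A), Markov's inequality bounds its noncoverage by $\alpha/(1-\delta)+o(1)$.

*Computation.* For fixed $(a,t)$, constraint (2) is linear in the weights, so the inner problem in (3) is convex. The minimization over $(a,t)$ is not convex, and our theorems concern its global infimum. Schlemper and Moreira (2026) show that numerical inversion needs care even for established robust tests.

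## 3 Inference for general analytic hypotheses

An *analytic set* is a closed subset of a complex Euclidean space that is locally the common zero set of finitely many holomorphic functions. We say that it has *codimension at most $r$* if its complex codimension is at most $r$ at each of its points. The zero set of any $r$ polynomials qualifies, whatever its singularities. For a complex vector $w$, put

$$|w|_\tau^2=|\operatorname{Re}w|^2+\tau|\operatorname{Im}w|^2 .$$

Let $\widehat\theta\sim N(\theta,LL^{\rm T})$, where the real matrix $L$ is known. To test $\theta\in\mathcal V$, draw an independent standard normal vector $\xi_2$ and compute

$$T=\inf\{|w|_\tau^2:\ \widehat\theta+\iota L\xi_2-Lw\in\mathcal V\}. \tag{5}$$

**Theorem 3** *Let $\mathcal V$ be an analytic set of codimension at most $r$, let $\theta\in\mathcal V$, and let $0<\tau\le1$. Then*

$$P(T>x)\le P(\chi_r^2+\tau\tilde\chi_r^2>x)\qquad\text{for all }x\ge(1+\tau)(r+2).$$

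*For $\tau=1$ the inequality holds for all $x\ge0$. Equality holds when $L$ is invertible and $\mathcal V$ is defined by $r$ independent real affine equations.*

The bound does not involve the dimension of $\theta$, or the curvature or singularities of $\mathcal V$. By contrast, the ordinary likelihood ratio statistic has nonstandard limits at singular points (Drton, 2009).

**Corollary 1** *Let the dimension be fixed. Suppose that $\sqrt nV_n^{-1/2}(\widehat\theta-\theta_n)\xrightarrow{D}N(0,I)$ and $\widehat V-V_n\xrightarrow{P}0$, where the eigenvalues of $V_n$ are bounded away from $0$ and $\infty$. Let $T_n$ be (5) with $L=(\widehat V/n)^{1/2}$, and let $\tau\to\tau_0$.*

*(A) If $\mathcal V$ is analytic of codimension at most $r$, $\theta_n\in\mathcal V$, and $c_\alpha(\tau_0)>(1+\tau_0)(r+2)$, then $\limsup P\{T_n>c_\alpha(\tau)\}\le\alpha$.*

*(B) Suppose that near $\theta_0\in\mathcal V$, the set $\mathcal V$ is the zero set of a holomorphic map into $\mathbb C^r$ that is real at real points and has derivative of rank $r$. If $\theta_n=\theta_0+O(n^{-1/2})$ and $n\tau^2\to\infty$, then $T_n$ equals the Wald statistic plus $\tau\tilde\chi_r^2+o_p(1)$.*

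For example, consider linear instrumental variable regression with $k$ instruments and $m<k$ endogenous nuisance regressors. The null hypothesis implies that a $k\times(m+1)$ moment matrix has rank at most $m$. Such matrices form an analytic set of codimension $k-m$. Corollary 1 thus applies with $r=k-m$, the degrees of freedom of Guggenberger et al. (2012), and needs no Kronecker structure.

When the errors are normal with known covariance, no limit is needed.

**Corollary 2** *Let the stacked data $(\mathbf W,\mathbf Y)$ be jointly normal with any known covariance and with mean $(\mathbf X,\mathbf X\beta+\boldsymbol\nu)$. Here $\mathbf X$ is an arbitrary fixed $n\times d$ matrix, and $Q\boldsymbol\nu=0$ for a known projection $Q$. Let $T(b)$ be (5) for the set of complex pairs $(\mathbf x,\mathbf y)$ such that $b$ is compatible with $\mathbf x^{\rm T}Q(\mathbf x,\mathbf y)$. If $c_\alpha(\tau)\ge(1+\tau)(r+2)$ or $\tau=1$, then*

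$$P\{T(\beta_1)\le c_\alpha(\tau)\}\ge1-\alpha\qquad\text{for every }n,\ d,\ \mathbf X\text{ and }\beta.$$

## 4 Discussion

Real profiling fails in example (1) because the curvature of the null set adds up over the nuisance directions. Under circular complex noise, second-order terms of holomorphic functions average to zero. This fact drives both the coverage bound and the removal of bias.

Several questions remain. The restriction $d=o(n^{1/10})$ comes from a normal approximation in about $d^2/2$ dimensions and is probably not sharp. Corollary 2 has no such restriction, but it assumes a known covariance and asserts only coverage. The oracle property is relative to corrected least squares, and we do not claim semiparametric efficiency. We give no optimality result when $\lambda$ is of exact order $\sqrt d$, no guarantee for an algorithm computing (3), and no simulation study.

## Appendix

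Real $d\times(d+1)$ matrices with symmetric left $d\times d$ block are identified with $\mathbb R^N$, $N=d(d+3)/2$, by an isometry for the Frobenius norm $\|\cdot\|_F$. Their complex versions are identified with $\mathbb C^N$. The operator norm is $\|\cdot\|$.

Theorem 1 uses the following conditions, in which $K$ does not depend on $n$.

(a) Subjects are independent and identically distributed, with $E(\varepsilon\mid X,Z)=0$, $E(U\mid X,Z,\varepsilon)=0$ and $ED_i=EUU^{\rm T}$.

(b) Each coordinate of $E(O_i\mid Z_i=z)$ is $K$-Lipschitz in $z$.

(c) $E\widetilde O_{ij}^8\le K$ and $E(\widetilde O_{ij}^2\mid Z_i)\le K$ for every $j$. Each entry of $D_i$ has fourth moment at most $K$.

(d) The eigenvalues of the $N\times N$ matrix $V=\operatorname{cov}(S_i)$ lie in $[K^{-1},K]$.

(e) $r$ is fixed and $d^{10}/n\to0$.

Condition (d) is not an identification condition. It holds, for example, if $D_i$ is constant and $\widetilde O_i$ is normal with covariance eigenvalues bounded away from $0$ and $\infty$, even when $\Sigma=0$. By (a), $S:=ES_i=(\Sigma,\Sigma\beta)$.

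Throughout, $\xi=\xi_1+\iota\xi_2$ with $\xi_1,\xi_2$ independent $N(0,I_N)$. We write

$$\operatorname{dist}_\tau(z,\mathcal V)=\inf_{\zeta\in\mathcal V}|z-\zeta|_\tau ,$$

which is 1-Lipschitz in $z$ for the Euclidean norm. Constants $C$ depend only on $K$.

We use four standard facts about analytic sets (see Chirka, 1989).

1. At a point of the intersection of two analytic sets, the codimension of the intersection is at most the sum of their codimensions.
2. A holomorphic preimage of a set of codimension at most $r$ has codimension at most $r$. This follows by applying fact 1 to the graph of the map.
3. Through each point at which an analytic set has positive dimension, there passes a nonconstant holomorphic disc contained in the set.
4. For $m<k$, the $k\times(m+1)$ matrices of rank at most $m$ form an irreducible algebraic set of codimension $k-m$.

Condition (2) says that a $d\times(d-r+1)$ matrix, linear in $M$, has a nontrivial kernel. By facts 2 and 4,

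$$\mathcal V_b=\{z\in\mathbb C^N:\ b\text{ is compatible with }\sqrt nS+V^{1/2}z\} \tag{A.1}$$

is analytic of codimension at most $r$. Since $Sv=0$, we have $0\in\mathcal V_{\beta_1}$.

**Lemma 1** Let $\mathcal V\subset\mathbb C^N$ be analytic of codimension at most $r$, with $0\in\mathcal V$. Let $F$ be a bounded real function with bounded continuous derivatives up to order three. Then

$$EF(\xi)\ge\inf\{EF(a+A^{1/2}\xi):\ a\in\mathcal V,\ A\text{ Hermitian},\ 0\preceq A\preceq I,\ \operatorname{rank}A\le r\}.$$

*Proof.* Put $\Phi(a,A)=EF(a+A^{1/2}\xi)$ and fix $\delta>0$. The continuous function

$$\Psi(a,A)=\Phi(a,A)+\delta(|a|^2+4\operatorname{tr}A)$$

tends to infinity with $|a|$. It therefore attains its minimum over $\mathcal V\times\{0\preceq A\preceq I\}$, say at $(a,A)$. We claim that $\operatorname{rank}A\le r$.

Suppose not. By fact 1, $\mathcal V\cap(a+\operatorname{range}A)$ has positive dimension at $a$. By fact 3, it contains a holomorphic disc

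$$\varphi(s)=a+us^p+O(|s|^{p+1}),\qquad p\ge1,\quad0\ne u\in\operatorname{range}A.$$

Let $s$ be uniform on the circle $|s|=\epsilon$, and put $\Delta=\varphi(s)-a$. The mean value property gives $E\Delta=0$ and $E\Delta\Delta^{\rm T}=0$. Also

$$E\Delta\Delta^*=\epsilon^{2p}uu^*+O(\epsilon^{2p+1}).$$

Since $u\in\operatorname{range}A$, the matrix $A'=A-\epsilon^{2p}uu^*/2$ is positive semidefinite for small $\epsilon$. Let $\Delta'$ be a centered complex normal vector, independent of $\xi$, with $E\Delta'\Delta'^{\rm T}=0$ and $E\Delta'\Delta'^*=\epsilon^{2p}uu^*$. Because $E\xi\xi^*=2I$, the vector $A'^{1/2}\xi+\Delta'$ has the law of $A^{1/2}\xi$. Hence $\Phi(a,A)=E\Phi(a+\Delta',A')$.

As real vectors, $\Delta$ and $\Delta'$ have mean zero, second moments differing by $O(\epsilon^{2p+1})$, and third absolute moments of order $\epsilon^{3p}$. Taylor expansion of $\Phi(\cdot,A')$ therefore gives

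$$E\Phi(a+\Delta,A')=\Phi(a,A)+O(\epsilon^{2p+1}).$$

Adding the penalty,

$$E\Psi(a+\Delta,A')-\Psi(a,A)=\delta\epsilon^{2p}|u|^2(1-2)+O(\epsilon^{2p+1}).$$

This is negative for small $\epsilon$. As $a+\Delta\in\mathcal V$, it contradicts minimality, and the claim follows.

Finally, $EF(\xi)+4\delta N=\Psi(0,I)\ge\Psi(a,A)\ge\Phi(a,A)$. Let $\delta\to0$. ∎

**Lemma 2** Let $Q=\sum_{j=1}^{2r}\omega_j\zeta_j^2$, where the $\zeta_j$ are independent $N(0,1)$, $\omega_j\in[\tau,1]$, and $\omega_{2j-1}+\omega_{2j}=1+\tau$ for $j\le r$. Then

$$P(Q\le x)\ge P(\chi_r^2+\tau\tilde\chi_r^2\le x)\qquad\text{for }x\ge(1+\tau)(r+2).$$

*Proof.* Let $f$ be the density of $Q'=Q+\omega_1\chi_2^2+\omega_2\tilde\chi_2^2$, with independent summands. It is bounded and continuously differentiable, and $f(0)=0$.

Put $\mathcal L(s)=\prod_j(1+2\omega_js)^{-1/2}$. The function $x\mapsto P(Q\le x)$ has Laplace transform $\mathcal L(s)/s$, and

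$$(\partial_{\omega_1}-\partial_{\omega_2})\frac{\mathcal L(s)}s=\frac{2(\omega_1-\omega_2)s\mathcal L(s)}{(1+2\omega_1s)(1+2\omega_2s)}.$$

Inverting the transform,

$$(\partial_{\omega_1}-\partial_{\omega_2})P(Q\le x)=2(\omega_1-\omega_2)f'(x). \tag{A.2}$$

A sum of independent gamma variables is self-decomposable, and self-decomposable laws are unimodal (Yamazato, 1978). Let $x_0$ be a mode of $f$. Differentiating the Laplace transform of $Q'$ gives

$$xf(x)=\int_0^xf(x-y)k(y)\,dy,\qquad k(y)=\tfrac12\sum_\omega e^{-y/(2\omega)},$$

where $\omega$ runs over the $2r+4$ weights of $Q'$. At $x=x_0$ this yields

$$x_0\le\int_0^\infty k(y)\,dy=EQ'=(1+\tau)(r+2).$$

Thus $f'(x)\le0$ in the stated range. By (A.2), moving a pair of weights apart with their sum fixed cannot increase $P(Q\le x)$. Move each pair in turn to $\{1,\tau\}$. ∎

For the next two lemmas, define

$$\bar S=n^{-1}\sum_i\widehat S_i,\qquad\eta_i=n^{-1/2}V^{-1/2}(\widehat S_i-\bar S),\qquad\widehat C=\sum_i\eta_i\eta_i^{\rm T},$$

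$$z_n=\sqrt nV^{-1/2}(\bar S-S)+\iota\sum_ig_i\eta_i,\qquad z_n^0=n^{-1/2}V^{-1/2}\sum_i(S_i-S).$$

**Lemma 3** Under (a)–(e), $\|\widehat C-I\|_F=o_p(1)$ and $\sqrt d\max_i|\eta_i|=o_p(1)$. On an enlarged probability space,

$$|z_n-\xi|+|z_n^0-\xi_1|=o_p(1),$$

with $\xi_2$ independent of the data.

*Proof.* Stack the observations as rows, and let $H$ be the projection that averages within intervals. Then

$$\widehat{\mathbf O}=\widetilde{\mathbf O}+\boldsymbol\mu-H\widetilde{\mathbf O},\qquad\boldsymbol\mu=(I-H)E(\mathbf O\mid\mathbf Z).$$

Conditions (b) and (c) give

$$\|\boldsymbol\mu\|_F^2\le Cdn^{1/3},\qquad E\|H\widetilde{\mathbf O}\|_F^2\le Cdn^{1/3},\qquad E\|\boldsymbol\mu^{\rm T}\widetilde{\mathbf O}\|_F^2\le Cd^2n^{1/3}.$$

Moreover,

$$\widehat{\mathbf O}^{\rm T}\widehat{\mathbf O}-\widetilde{\mathbf O}^{\rm T}\widetilde{\mathbf O}=\boldsymbol\mu^{\rm T}\boldsymbol\mu+\boldsymbol\mu^{\rm T}\widetilde{\mathbf O}+\widetilde{\mathbf O}^{\rm T}\boldsymbol\mu-\widetilde{\mathbf O}^{\rm T}H\widetilde{\mathbf O}.$$

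It follows that $|\operatorname{Re}z_n-z_n^0|=O_p(dn^{-1/6})=o_p(1)$.

By (c), $E|\widetilde O_i|^8+E\|S_i\|_F^4\le Cd^4$. So $\max_i|\widetilde O_i|^2$ and $\max_i\|S_i\|_F$ are both $O_p(dn^{1/4})$, and

$$\sum_i\|\widehat S_i-S_i\|_F^2\le C\sum_i\big(|\widetilde O_i|^2|\widehat O_i-\widetilde O_i|^2+|\widehat O_i-\widetilde O_i|^4\big)=O_p(d^2n^{2/3}). \tag{A.3}$$

Hence $d\max_i|\eta_i|^2=O_p(d^3n^{-1/3})=o_p(1)$.

The sample covariance of the $S_i$ is within $O_p(d^2n^{-1/2})$ of $V$ in Frobenius norm. By (A.3) and the inequality $\|A^{\rm T}B\|_F\le\|A\|\|B\|_F$, replacing $S_i$ by $\widehat S_i$ changes it by $O_p(dn^{-1/6})$. This proves the claim about $\widehat C$.

We use the following consequence of Yurinskii's coupling (Pollard, 2002, Chapter 10). If $y_i$ are independent centered vectors in $\mathbb R^N$ and $N\sum_iE|y_i|^3\to0$, then $\sum_iy_i$ can be coupled within $o_p(1)$ of a normal vector with the same covariance. For $z_n^0$ this quantity is $O(d^5n^{-1/2})=o(1)$, so $|z_n^0-\xi_1|=o_p(1)$.

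Given the data and $\xi_1$, we can write $\sum_ig_i\eta_i=\widehat C^{1/2}\xi_2$ with $\xi_2\sim N(0,I_N)$. The conditional mean of $|\widehat C^{1/2}\xi_2-\xi_2|^2$ is at most $\|\widehat C-I\|_F^2=o_p(1)$. ∎

**Lemma 4** Assume (a)–(e). For $y\in\mathbb R^N$, let

$$\mathcal E(y)=\inf\Big\{-2\sum_i\log(1+w_i):\ w_i>-1,\ \sum_iw_i=0,\ \sum_iw_i\eta_i=y\Big\}.$$

For each fixed $k>0$, uniformly in $y$,

$$\mathcal E(y)\ge\{1-o_p(1)\}(|y|^2\wedge kd),\qquad \mathcal E(y)\le\{1+o_p(1)\}|y|^2\ \text{ if }|y|^2\le kd. \tag{A.4}$$

Consequently, for every $x>0$,

$$\sup_b\big|\ell_C(b)^{1/2}\wedge x-\operatorname{dist}_\tau(\xi,\mathcal V_b)\wedge x\big|=o_p(1). \tag{A.5}$$

*Proof.* Under the constraints, the objective equals $2\sum_i\{w_i-\log(1+w_i)\}$.

For the upper bound, take $w_i=\eta_i^{\rm T}\widehat C^{-1}y$. These weights satisfy the constraints and are uniformly $o_p(1)$ by Lemma 3. Their sum of squares is $y^{\rm T}\widehat C^{-1}y$.

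For the lower bound, use

$$w-\log(1+w)\ge tw+t+\log(1-t),\qquad w>-1,\ t<1.$$

Apply it with $t_i=y_0^{\rm T}\eta_i$, where $y_0=y\min(1,\sqrt{kd}/|y|)$. The $t_i$ are uniformly $o_p(1)$, so

$$\mathcal E(y)\ge2y_0^{\rm T}y-\{1+o_p(1)\}|y_0|^2\ge\{1-o_p(1)\}|y_0|^2 .$$

This proves (A.4).

In (3), put $y_1=\sum_i(np_i-1)\eta_i$ and $y_2=\sum_i(nq_i-g_i)\eta_i$. Then

$$\sqrt n\sum_i(p_i+\iota q_i)\widehat S_i=\sqrt nS+V^{1/2}(z_n+y_1+\iota y_2).$$

Minimizing over the weights for given $y_1$ and $y_2$ gives

$$\ell_C(b)=\inf\{\mathcal E(y_1)+\tau y_2^{\rm T}\widehat C^{-1}y_2:\ z_n+y_1+\iota y_2\in\mathcal V_b\}.$$

By (A.4) and $\|\widehat C-I\|=o_p(1)$, (A.5) holds with $z_n$ in place of $\xi$. Lemma 3 and the Lipschitz property of $\operatorname{dist}_\tau$ finish the proof. ∎

**Lemma 5** Let $r$ be fixed, and let all other objects depend on $n$. Let $\mathcal D\subset\mathbb C^N$ be closed, convex, and invariant under multiplication by complex scalars of modulus one. Let $J$ be a real $r\times N$ matrix with $JJ^{\rm T}=I_r$. Let $R$ be a map into $\mathbb C^r$ that is holomorphic near $\mathcal D$ and $\kappa$-Lipschitz on $\mathcal D$, with $R(0)=0$. Assume that

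(i) $\kappa/\sqrt\tau\to0$;

(ii) for each $x>0$, the ball of radius $x/\sqrt\tau$ about $\xi$ lies in $\mathcal D$ with probability tending to one.

Then, for each $x>0$,

$$\operatorname{dist}_\tau(\xi,\mathcal V)\wedge x=|J\xi-t|_\tau\wedge x+o_p(1),$$

uniformly over $t\in\mathbb R^r$ and sets $\mathcal V$ with $\mathcal V\cap\mathcal D=\{z\in\mathcal D:Jz+R(z)=t\}$.

*Proof.* For $z\in\mathcal D$, the average of $R(e^{\iota\phi}z)$ over $\phi$ is $R(0)=0$. The law of $\xi$ is invariant under these rotations, so $E\{R(\xi)1_{\mathcal D}(\xi)\}=0$.

Extend $R$ from $\mathcal D$ to a $\kappa$-Lipschitz map $\bar R$ on $\mathbb C^N$, by Kirszbraun's theorem. The Gaussian Poincaré inequality gives $E|\bar R(\xi)-E\bar R(\xi)|^2\le2r\kappa^2$. Therefore

$$|E\bar R(\xi)|\,P(\xi\in\mathcal D)=\big|E[\{\bar R(\xi)-E\bar R(\xi)\}1_{\mathcal D}(\xi)]\big|\le\sqrt{2r}\,\kappa .$$

So $\bar R(\xi)=O_p(\kappa)$. By (i) and (ii),

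$$\sup\{|R(\xi-w)|:\ |w|\le(x+1)/\sqrt\tau\}=o_p(1). \tag{A.6}$$

Suppose that $\xi-w\in\mathcal V$ and $|w|_\tau\le x$. Then $|w|\le x/\sqrt\tau$, so $Jw=J\xi-t+o_p(1)$ by (A.6). Since $J$ is real with orthonormal rows,

$$|w|_\tau\ge|Jw|_\tau=|J\xi-t|_\tau+o_p(1).$$

Conversely, suppose that $|J\xi-t|_\tau\le x$. By (A.6), with probability tending to one, the map $y\mapsto J\xi-t+R(\xi-J^{\rm T}y)$ is a contraction of the closed unit ball about $J\xi-t$. Its fixed point satisfies $\xi-J^{\rm T}y\in\mathcal V$ and

$$|J^{\rm T}y|_\tau=|y|_\tau=|J\xi-t|_\tau+o_p(1).$$

All remainders are bounded by (A.6), which gives the uniformity. ∎

### A.1 Proof of Theorem 1

(A) We use Theorem 3, whose proof in A.3 relies only on Lemmas 1 and 2. Choose $\epsilon>0$ with $c_\alpha(\tau_0)-\epsilon>(1+\tau_0)(r+2)$. The function $c_\alpha$ is continuous and $0\in\mathcal V_{\beta_1}$. So (A.5) and Theorem 3 give

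$$
\begin{aligned}
P\{\ell_C(\beta_1)>c_\alpha(\tau)\}
&\le P\{\operatorname{dist}_\tau^2(\xi,\mathcal V_{\beta_1})>c_\alpha(\tau_0)-\epsilon\}+o(1)\\
&\le P\{\chi_r^2+\tau\tilde\chi_r^2>c_\alpha(\tau_0)-\epsilon\}+o(1).
\end{aligned}
$$

Let $n\to\infty$ and then $\epsilon\to0$.

(B) Put $B=\sqrt n\Sigma$, so that $\sqrt nS=(B,B\beta)$ and $B\succeq\lambda I$. For $z\in\mathbb C^N$, let $M=V^{1/2}z$, viewed as a matrix, and let $G$ be its left block. Let $\Pi$ consist of the first $r$ rows of $B^{-1}$.

If $\|M\|<\lambda$, then $B+G$ is invertible. The estimating equation for $\sqrt nS+M$ then has no root at infinity, and its unique root is

$$\beta-(B+G)^{-1}Mv=\beta-B^{-1}Mv+B^{-1}G(B+G)^{-1}Mv. \tag{A.7}$$

For such $z$, therefore, $z\in\mathcal V_b$ if and only if $Jz+R(z)=\Gamma^{-1/2}(b-\beta_1)$, where

$$Jz=-\Gamma^{-1/2}\Pi Mv,\qquad R(z)=\Gamma^{-1/2}\Pi G(B+G)^{-1}Mv .$$

We first check that $\Gamma$ is invertible and bound its inverse. It is the covariance of $\Pi Mv$ when $z=\xi_1$. For $y\in\mathbb R^d$, symmetrizing the left block of $yv^{\rm T}$ retains at least half of its squared Frobenius norm. So (d) gives $\operatorname{var}(y^{\rm T}Mv)\ge|y|^2|v|^2/(2K)$. Hence

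$$\Gamma\succeq\frac{|v|^2}{2K}\Pi\Pi^{\rm T},\qquad\|\Gamma^{-1/2}\Pi\|\,|v|\le\sqrt{2K},\qquad JJ^{\rm T}=I_r .$$

Let $\mathcal D=\{z:\|M\|\le\varrho\}$ with $\varrho\le\lambda/2$. On $\mathcal D$ we have $\|(B+G)^{-1}\|\le2/\lambda$, so $|R(z)|\le C\|M\|^2/\lambda$. Differentiating the three factors of $G(B+G)^{-1}M$ shows that $R$ is $\kappa$-Lipschitz on $\mathcal D$, with $\kappa=C\varrho/\lambda$.

Take $\varrho=k_n(\sqrt d+\tau^{-1/2})$. By the assumptions of (B), we can let $k_n\to\infty$ so slowly that $\kappa/\sqrt\tau\to0$. This gives condition (i) of Lemma 5, and also $\varrho\le\lambda/2$ for large $n$.

By (d), adding an independent centered normal matrix to $V^{1/2}\xi_j$ produces a $d\times(d+1)$ matrix with independent $N(0,K)$ entries. Jensen's inequality then gives $E\|V^{1/2}\xi\|\le C\sqrt d$. Since $k_n\to\infty$, condition (ii) holds.

Lemma 5 and (A.5) now show that, uniformly in $b$ and after truncation at any fixed level, $\ell_C(b)$ differs by $o_p(1)$ from

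$$|J\xi_1-\Gamma^{-1/2}(b-\beta_1)|^2+\tau|J\xi_2|^2 .$$

Here $|J\xi_2|^2\sim\chi_r^2$ is independent of the data. By Lemma 3,

$$\Gamma^{-1/2}(\widetilde\beta_1-\beta_1)=Jz_n^0=J\xi_1+o_p(1).$$

This proves the first two assertions. The last follows from

$$\Gamma^{-1/2}(\widehat\beta_1-\beta_1)=J\operatorname{Re}z_n+R(\operatorname{Re}z_n)=J\xi_1+o_p(1)+O_p(d/\lambda).\qquad∎$$

### A.2 Proof of Theorem 2

(A) The observations are normal, and $\|\operatorname{cov}(O_i)-I\|=O(\lambda/\sqrt n)=o(1)$. So (a)–(e) hold.

Let $V_0$ be the value of $V$ when $\operatorname{cov}(O_i)=I$. Then $\|V^{1/2}-V_0^{1/2}\|=O(\lambda/\sqrt n)$, and $|\xi_1|=O_p(d)$. Since $\lambda d/\sqrt n\to0$, Lemma 3 gives

$$M_n:=\sqrt n(\bar S-S)=V_0^{1/2}\xi_1+o_p(1)$$

in Frobenius norm.

The matrix $V_0^{1/2}\xi_1$ has the law of the first $d$ rows of a symmetric $(d+1)\times(d+1)$ matrix with independent normal entries, of variance 1 above the diagonal and 2 on it. Its norm is at most $\{2+o_p(1)\}\sqrt d$. So $\|M_n\|\le3\sqrt d$ with probability tending to one.

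Let $e_1$ be the first coordinate vector. For a matrix $M$ with left block $G$, put $u=-Mv$, which is the last column of $M$ minus $Ge_1$. By (A.7), $\lambda$ times the error in the first coordinate of the root is

$$\psi(M)=u_1-e_1^{\rm T}G(\lambda I+G)^{-1}u .$$

At $M=M_n$ we have $u_1=O_p(1)$, and the law of large numbers gives

$$-e_1^{\rm T}Gu=d\{1+o_p(1)\},\qquad|Ge_1|\,|u|=\sqrt2\,d\{1+o_p(1)\}.$$

If $\|G\|\le3\sqrt d\le\lambda/10$, then $\|(\lambda I+G)^{-1}-\lambda^{-1}I\|\le1/(9\lambda)$. Since $d/\lambda\to\infty$, we obtain

$$\psi(M_n)\ge(d/\lambda)\{1-\sqrt2/9-o_p(1)\}\ge d/(2\lambda)$$

with probability tending to one. As $\widehat\beta_1-1=\psi(M_n)/\lambda$ and $\Gamma=\{3+o(1)\}/\lambda^2$, the second assertion follows.

On $\{\|M\|\le4\sqrt d\}$, the function $\psi$ is Lipschitz with a universal constant. Suppose that $y$ is real and $\operatorname{Re}z_n+y\in\mathcal V_1$. Then either $\|M_n+V^{1/2}y\|>4\sqrt d$ or $\psi(M_n+V^{1/2}y)=0$. In both cases $|y|\ge c'd/\lambda$ for a universal $c'>0$. Since $\ell_R(1)$ is the infimum of $\mathcal E(y)$ over such $y$, (A.4) proves the first assertion.

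(B) We use the standard second moment argument for a spiked covariance; compare Onatski, Moreira and Hallin (2013). Put $\rho=\lambda/\sqrt n$, and let $P_0$ be the law of the sample in the stated model.

For $w\in\{\pm d^{-1/2}\}^d$, let $P_w$ be the law of the sample when

$$\operatorname{cov}(X)=\rho(I-ww^{\rm T}),\qquad\beta=b_nw/w_1,$$

with $U$ and $\varepsilon$ unchanged. Then $\beta_1=b_n$ and $X^{\rm T}\beta=0$ almost surely. These models satisfy (a)–(e) uniformly in $w$. Hence the region contains $b_n$ with probability at least $1-\alpha-o(1)$ under the uniform mixture $\bar P$ of the $P_w$.

Let $\delta=\rho/(1+\rho)$, and let $w$ and $w'$ be independent and uniform. Normal integration gives, for large $n$,

$$E_0\Big(\frac{d\bar P}{dP_0}\Big)^2=E\{1-\delta^2(w^{\rm T}w')^2\}^{-n/2}\le E\exp\{\lambda^2(w^{\rm T}w')^2\}\le(1-2\lambda^2/d)^{-1/2}.$$

The last step uses $E\exp(tw^{\rm T}w')\le\exp\{t^2/(2d)\}$. The right side tends to one, so the total variation distance between $\bar P$ and $P_0$ tends to zero. ∎

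### A.3 Proof of Theorem 3

Let $L$ have $N$ columns. Appending zero columns does not change $T$, so we may assume $N\ge r$. Write $\widehat\theta=\theta+L\xi_1$. Then

$$T=\operatorname{dist}_\tau^2(\xi,\mathcal V'),\qquad\mathcal V'=\{z:\theta+Lz\in\mathcal V\}.$$

The set $\mathcal V'$ contains $0$ and, by fact 2, has codimension at most $r$.

Mollify the indicator of $\{\operatorname{dist}_\tau(\cdot,\mathcal V')\le\sqrt x+\epsilon\}$ at radius $\epsilon$. The resulting function $F$ has bounded derivatives and takes values in $[0,1]$. It equals one where the distance is at most $\sqrt x$, and zero where the distance exceeds $\sqrt x+2\epsilon$. Apply Lemma 1 and let $\epsilon\to0$. This gives

$$P(T\le x)\ge\inf\{P(|A^{1/2}\xi|_\tau^2\le x):\ 0\preceq A\preceq I,\ \operatorname{rank}A\le r\}.$$

For such an $A$, let $\mathcal P$ be the orthogonal projection onto an $r$-dimensional complex subspace containing its range. Then $A\preceq\mathcal P$, so $\mathcal P\xi$ has the law of $A^{1/2}\xi$ plus an independent normal vector. Shifting a centered normal vector cannot increase the probability of a symmetric convex set (Anderson, 1955). Hence

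$$P(|A^{1/2}\xi|_\tau^2\le x)\ge P(|\mathcal P\xi|_\tau^2\le x).$$

The vector $\mathcal P\xi$ is standard normal on a real space of dimension $2r$. On that space the quadratic form $|\cdot|_\tau^2$ has eigenvalues in $[\tau,1]$. Multiplication by $\iota$ is an orthogonal map of the space, and

$$|w|_\tau^2+|\iota w|_\tau^2=(1+\tau)|w|^2 .$$

The eigenvalues can therefore be arranged in $r$ pairs, each summing to $1+\tau$. Lemma 2 gives the inequality.

For $\tau=1$ all the eigenvalues equal one, and Lemma 2 is not needed. In the affine case $T=|J\xi|_\tau^2$ for a real matrix $J$ with $JJ^{\rm T}=I_r$, which gives equality. ∎

### A.4 Proofs of Corollaries 1 and 2

For Corollary 1, put

$$\mathcal V_n'=\sqrt nV_n^{-1/2}(\mathcal V-\theta_n),\qquad z=\sqrt nV_n^{-1/2}(\widehat\theta-\theta_n)+\iota V_n^{-1/2}\widehat V^{1/2}\xi_2 .$$

The matrix $V_n^{-1/2}\widehat V^{1/2}$ is real and tends to $I$ in probability. Hence $T_n=\{1+o_p(1)\}\operatorname{dist}_\tau^2(z,\mathcal V_n')$. We may couple the variables so that $z=\xi+o_p(1)$. Part (A) then follows from Theorem 3 exactly as in A.1.

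For (B), let $f$ be the defining map and put $\Gamma_n=\dot f(\theta_n)V_n\dot f(\theta_n)^{\rm T}$. Let $J$ be the derivative at zero of the map

$$z\mapsto\sqrt n\,\Gamma_n^{-1/2}\{f(\theta_n+n^{-1/2}V_n^{1/2}z)-f(\theta_n)\},$$

and let $R$ be the remainder. On the ball $\mathcal D$ of radius $k_n/\sqrt\tau$ about zero, $R$ has Lipschitz constant $\kappa=O(k_n/\sqrt{n\tau})$. Since $n\tau^2\to\infty$, Lemma 5 applies if $k_n\to\infty$ slowly enough.

Take $t=-\sqrt n\,\Gamma_n^{-1/2}f(\theta_n)$, which is bounded. Then

$$T_n=|J\xi_1-t|^2+\tau|J\xi_2|^2+o_p(1).$$

By the delta method, the first term is the Wald statistic up to $o_p(1)$.

In Corollary 2, the null set is a polynomial preimage of a rank condition of codimension $r$. By facts 2 and 4, it has codimension at most $r$. For $b=\beta_1$ it contains the true mean, because $Q(\mathbf X,\mathbf X\beta+\boldsymbol\nu)v=-Q\boldsymbol\nu=0$. Theorem 3 applies. ∎

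## References

Anderson, T. W. (1955), "The Integral of a Symmetric Unimodal Function over a Symmetric Convex Set and Some Probability Inequalities," *Proceedings of the American Mathematical Society*, 6, 170–176.

Anderson, T. W. and Rubin, H. (1949), "Estimation of the Parameters of a Single Equation in a Complete System of Stochastic Equations," *The Annals of Mathematical Statistics*, 20, 46–63.

Andrews, D. W. K. (2017), "Identification-Robust Subvector Inference," Cowles Foundation Discussion Paper, Yale University.

Andrews, I. (2018), "Valid Two-Step Identification-Robust Confidence Sets for GMM," *The Review of Economics and Statistics*, 100, 337–348.

Andrews, I. and Mikusheva, A. (2016), "A Geometric Approach to Nonlinear Econometric Models," *Econometrica*, 84, 1249–1264.

Bock, M. E., Diaconis, P., Huffer, F. W. and Perlman, M. D. (1987), "Inequalities for Linear Combinations of Gamma Random Variables," *The Canadian Journal of Statistics*, 15, 387–395.

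Chaudhuri, S. and Zivot, E. (2011), "A New Method of Projection-Based Inference in GMM with Weakly Identified Nuisance Parameters," *Journal of Econometrics*, 164, 239–251.

Chirka, E. M. (1989), *Complex Analytic Sets*, Dordrecht: Kluwer.

Drton, M. (2009), "Likelihood Ratio Tests and Singularities," *The Annals of Statistics*, 37, 979–1012.

Dufour, J.-M. (1997), "Some Impossibility Theorems in Econometrics with Applications to Structural and Dynamic Models," *Econometrica*, 65, 1365–1387.

Dufour, J.-M. and Taamouti, M. (2005), "Projection-Based Statistical Inference in Linear Structural Models with Possibly Weak Instruments," *Econometrica*, 73, 1351–1365.

Eldan, R. (2013), "Thin Shell Implies Spectral Gap up to Polylog via a Stochastic Localization Scheme," *Geometric and Functional Analysis*, 23, 532–569.

Gleser, L. J. and Hwang, J. T. (1987), "The Nonexistence of 100(1−α)% Confidence Sets of Finite Expected Diameter in Errors-in-Variables and Related Models," *The Annals of Statistics*, 15, 1351–1362.

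Guggenberger, P., Kleibergen, F. and Mavroeidis, S. (2024), "A Powerful Subvector Anderson–Rubin Test in Linear Instrumental Variables Regression with Conditional Heteroskedasticity," *Econometric Theory*, 40, 957–1002.

Guggenberger, P., Kleibergen, F., Mavroeidis, S. and Chen, L. (2012), "On the Asymptotic Sizes of Subset Anderson–Rubin and Lagrange Multiplier Tests in Linear Instrumental Variables Regression," *Econometrica*, 80, 2649–2666.

Guggenberger, P. and Smith, R. J. (2005), "Generalized Empirical Likelihood Estimators and Tests under Partial, Weak, and Strong Identification," *Econometric Theory*, 21, 667–709.

Klartag, B. (2018), "Eldan's Stochastic Localization and Tubular Neighborhoods of Complex-Analytic Sets," *The Journal of Geometric Analysis*, 28, 2008–2027.

Lee, J. (2014), "Asymptotic Sizes of Subset Anderson–Rubin Tests with Weakly Identified Parameters and General Covariance Structure," manuscript.

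Liang, H., Härdle, W. and Carroll, R. J. (1999), "Estimation in a Semiparametric Partially Linear Errors-in-Variables Model," *The Annals of Statistics*, 27, 1519–1535.

Liang, H. and Li, R., "Variable Selection and Empirical Likelihood based Inference for Measurement Error Data," manuscript.

Novick, S. J. and Stefanski, L. A. (2002), "Corrected Score Estimation via Complex Variable Simulation Extrapolation," *Journal of the American Statistical Association*, 97, 472–481.

Onatski, A., Moreira, M. J. and Hallin, M. (2013), "Asymptotic Power of Sphericity Tests for High-Dimensional Data," *The Annals of Statistics*, 41, 1204–1231.

Pollard, D. (2002), *A User's Guide to Measure Theoretic Probability*, Cambridge: Cambridge University Press.

Qin, J. and Lawless, J. (1994), "Empirical Likelihood and General Estimating Equations," *The Annals of Statistics*, 22, 300–325.

Schlemper, G. and Moreira, M. J. (2026), "Confidence Sets under Weak Identification: Theory and Practice," arXiv:2604.04279.

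Stefanski, L. A. (1989), "Unbiased Estimation of a Nonlinear Function of a Normal Mean with Application to Measurement Error Models," *Communications in Statistics – Theory and Methods*, 18, 4335–4358.

Székely, G. J. and Bakirov, N. K. (2003), "Extremal Probabilities for Gaussian Quadratic Forms," *Probability Theory and Related Fields*, 126, 184–202.

Yamazato, M. (1978), "Unimodality of Infinitely Divisible Distribution Functions of Class L," *The Annals of Probability*, 6, 523–531.
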